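# Sharp Momentum Exponents for the Stationarity Floor of Exact-Polar Muon under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon moves an $m\times n$ parameter along the polar factor of a momentum buffer with coefficient $\beta$. When $\beta$ is fixed, diminishing stepsizes need not drive the gradient to zero. For smooth finite sums satisfying a growth condition, Huang, Pu, and Johansson bounded the remaining floor by $\mathcal O(1-\beta)$ under every shuffling scheme. We determine its worst-case order for the exact polar map as $\beta\to1$, with the matrix size and the number $N$ of components fixed. For a fixed order and $N\ge3$, their bound is tight. Under random reshuffling, the order is
$$(1-\beta)^{\gamma},\qquad \gamma=\frac32+\frac{2}{\kappa+1},$$
provided $N\ge\kappa+2$. Here $\kappa$ is the largest number of anticommuting real symmetric orthogonal matrices of a common size at most $\min\{m,n\}$. Thus $\gamma$ equals $5/2$ for vectors and $13/6$ for $2\times2$ matrices, and tends to $3/2$ for large matrices. The lower bound is attained by convex problems on which the loss diverges almost surely. The same exponent gives the order of the momentum threshold under strong growth. We also locate the transition that those authors observed numerically on their counterexample. As $N\to\infty$, the limiting gradient crosses their failure level at $1-\beta\sim(192\pi)^{1/5}N^{-7/5}$ under random reshuffling, and at $1-\beta\sim\sqrt{24}\,N^{-3/2}$ under a fixed order.

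## 1 Introduction

Training a weight matrix on $N$ samples or fixed mini-batches leads to the problem
$$\min_{W\in\mathbb R^{m\times n}} f(W)=\frac1N\sum_{i=1}^N f_i(W).$$
Muon [2] averages component gradients in a buffer and steps along its polar factor:
$$M_t=\beta M_{t-1}+(1-\beta)\nabla f_{i_t}(W_t),\qquad W_{t+1}=W_t-\eta_t\,\mathrm P(M_t).\tag{1}$$
Under shuffling, the indices $i_t$ run through a permutation in each epoch. The permutations are independent and uniform in random reshuffling (RR). One uniform permutation is repeated in shuffle once (SO), and a prescribed one is repeated in the incremental gradient method (IG).

Huang, Pu, and Johansson [1] analyze all three schemes at once. Let $r=\min\{m,n\}$, and suppose that the component gradients have variance at most $\rho\|\nabla f\|_F^2+D_0$. Their Theorem 3.1 bounds the weighted average of $\|\nabla f(W_t)\|_*$ by terms that suitable stepsizes make vanish, plus the residual
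$$R=\frac{2(1-\beta)N\sqrt{rD_0}}{1-2(1-\beta)N\sqrt{r\rho}},\tag{2}$$
whenever the denominator is positive. This residual determines their choice of $\beta$. They also construct a problem on which failure is guaranteed when $1-\beta$ exceeds about $4\log N/N$, while (2) excludes that failure only below about $N^{-5/2}/2$. Their experiments show a transition in between. We therefore ask:

> *How large is the error that no reduction of the stepsize can remove, and does reshuffling make it smaller?*

We answer both parts. Write $\alpha=1-\beta$. Table 1 compares the results, and Table 2 lists the exponent $\gamma$.

**Table 1.** The first three rows fix $m$, $n$, and $N\ge\kappa+2$, and let $\alpha\to0$ or $\rho\to\infty$. The last two concern the example of [1] as $N\to\infty$, within the range $N^{-5/3}\ll\alpha\ll N^{-1}$.

| Quantity | Bound from [1] | This work |
|---|---|---|
| Worst-case floor, RR | $\mathcal O(\alpha)$ | $\Theta(\alpha^\gamma)$ |
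| Worst-case floor, SO and IG | $\mathcal O(\alpha)$ | $\Theta(\alpha)$ |
| Threshold for $\alpha$ when $D_0=0$, RR | $\Omega(\rho^{-1/2})$ | $\Theta(\rho^{-1/(2\gamma)})$ |
| Transition value of $\alpha$, RR | $\Omega(N^{-5/2})$ and $\mathcal O(\log N/N)$ | $\sim(192\pi)^{1/5}N^{-7/5}$ |
| Transition value of $\alpha$, SO and IG | $\Omega(N^{-5/2})$ and $\mathcal O(\log N/N)$ | $\sim\sqrt{24}\,N^{-3/2}$ |

**Table 2.** Dependence of the exponent on the matrix size.

| $r$ | 1 | 2–3 | 4–7 | 8–15 | 16–31 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\kappa$ | 1 | 2 | 3 | 5 | 9 | $2\log_2r+\mathcal O(1)$ |
| $\gamma$ | $5/2$ | $13/6$ | $2$ | $11/6$ | $17/10$ | $\to3/2$ |

Our contributions are the following.

- **A smaller floor under RR.** If $\alpha^\gamma\sqrt\rho$ is small enough, the residual in expectation is $\mathcal O(\alpha^\gamma\sqrt{D_0})$ (Theorem 3.1). The smoothness and growth assumptions are those of [1]. The constants depend on $N,m,n$ and are not explicit.

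- **Matching failures.** For $N\ge\kappa+2$ and small $\alpha$, neither this residual nor the condition on $\rho$ can be improved by more than a constant factor (Theorem 3.2). One example is convex. The other satisfies strong growth, a case not covered by the counterexample of [1].

- **The observed transition.** We compute the limiting gradient on the counterexample of [1], including its leading constant, when $N^{-5/3}\ll\alpha\ll N^{-1}$ (Theorem 3.3).

### 1.1 Related Work

**Shuffling methods.** Mishchenko et al. [3] give nonconvex guarantees for shuffled SGD. Domingo-Enrich [4] computes stationary variances of shuffled linear methods from the power spectrum of the noise. Rajput et al. [5] cancel leading errors by reversing permutations. We use reversal only as a symmetry of the law of RR. To our knowledge, (2) is the best previously published bound on the floor of shuffled Muon.

**Muon under noise.** Tao et al. [6] prove matching $\varepsilon^{-4}$ bounds for tuned Muon with unbiased oracles. Chen et al. [7] show that the mean polar update responds linearly to a weak signal in isotropic Gaussian noise. Xie [8] compares the stationary losses of Muon and momentum SGD near an optimum. Our worst case involves degenerate noise, for which the linear response can vanish.

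**Counterexamples.** Periodic linear losses were used against Adam by Reddi et al. [9] and against projected scalar Muon by Heilman and Mohanty [10]. Our fixed-order example is of this kind. Sign methods can fail under skewed noise [11], and their connection with medians is developed in [12]. Failures of Muon on nonsmooth convex functions appear in [13, 14].

**Proof techniques.** Lemma A.1 is an Edgeworth expansion, proved by the classical Fourier method [15]. Lemma A.3 uses a theorem of Adams [16] and adapts the tensor-product device of Adams, Lax, and Phillips [17]. Its use of nonreal eigenvalues of a shifted matrix pencil was suggested by Heinävaara's formula for tracial joint spectral measures [18].

## 2 Problem Setting and Algorithm

**Notation.** The Frobenius, nuclear, and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_*$, and $\|\cdot\|_2$. The Euclidean norm of a vector is $|\cdot|$, and $x^\pm=\max\{\pm x,0\}$. We assume $N\ge2$. Positive constants $c,C$ may change between occurrences. They and the constants in $\mathcal O(\cdot)$ depend only on $N,m,n$, except in Section 3.3 and Appendix C, where $N\to\infty$.

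**Polar map.** For a compact singular value decomposition $M=U\Sigma V^\top$, put $\mathrm P(M)=UV^\top$, with $\mathrm P(0)=0$. This matrix is a subgradient of the nuclear norm at $M$.

**The exponent.** A *Clifford system* consists of real symmetric matrices $\Gamma_1,\dots,\Gamma_j$ satisfying $\Gamma_a\Gamma_b+\Gamma_b\Gamma_a=2\delta_{ab}I$. Let $\varphi(l)$ count the integers in $[1,l]$ congruent to $0,1,2$, or $4$ modulo $8$. By the Hurwitz–Radon theorem [19], the smallest matrix size admitting a system with $j\ge2$ members is
$$2^{\varphi(j-2)+1}.\tag{3}$$
Let $\kappa$ be the largest number of members in a system of matrix size at most $r$, and set $\gamma=\frac32+\frac2{\kappa+1}$. By (3), $\kappa\le2\log_2r+1$.

### 2.1 Assumptions

**Assumption 2.1.** Every $\nabla f_i$ is $L$-Lipschitz in the Frobenius norm, and $f^*=\inf f>-\infty$.

**Assumption 2.2.** There are $\rho,D_0\ge0$ such that, for all $W$,
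$$\frac1N\sum_{i=1}^N\|\nabla f_i(W)-\nabla f(W)\|_F^2\le\rho\|\nabla f(W)\|_F^2+D_0.$$

This is the growth condition of [1] with $D_1=1+\rho$. The case $D_0=0$ is called strong growth.

### 2.2 Exact-polar Muon under shuffling

We run (1) with a constant $\beta\in[0,1)$ from a deterministic state $(W_0,M_{-1})$. Epoch $k$ consists of the times $kN,\dots,kN+N-1$, and the buffer is never reset. Stepsizes are *admissible* if they are deterministic and nonincreasing, with $0<\eta_t\le1$ and $\sum_t\eta_t=\infty$. We measure stationarity by
$$\mathcal S_T=\frac{\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(W_t)\|_*}{\sum_{t<T}\eta_t}.$$

## 3 Main Results

We first state the upper bound, then the matching examples, and finally the result on the example of [1]. The proofs are in Appendices A, B, and C, respectively.

### 3.1 Convergence result

**Theorem 3.1.** *There are $c_0,C_0>0$, depending only on $N,m,n$, with the following property. Let Assumptions 2.1 and 2.2 hold, and let $\alpha^\gamma\sqrt\rho\le c_0$. Under RR with admissible stepsizes, for all $T\ge1$,*
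$$\mathcal S_T\le C_0\,\alpha^\gamma\sqrt{D_0}+K\,\frac{1+\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}.\tag{4}$$
*Here $K$ depends on the problem, $\beta$, and the initial state, but not on $T$ or the stepsizes. If also $D_0=0$ and $\sum_t\eta_t^2<\infty$, then $\nabla f(W_t)\to0$ almost surely.*

**Remark 3.1.** The exponent comes from a balance of two effects. At the end of an epoch, the noise in the buffer has size $s\asymp\alpha^{3/2}\sqrt{D_0}$ when $\rho=0$. A gradient of size $\tau s$, with $\tau\le1$, then yields an expected descent of order at least $s\tau^{\kappa+1}$. Inside an epoch the noise is larger, but complementary sets of visited components produce almost opposite errors. After an exact rescaling, the remaining asymmetry costs only $\mathcal O(s\alpha^2)$. Descent therefore wins once $\tau\gtrsim\alpha^{2/(\kappa+1)}$.

### 3.2 Failure at the matching scale

**Theorem 3.2.** *Let $N\ge\kappa+2$. There are $\alpha_1,c_1,C_1>0$, depending only on $N,m,n$, such that the following hold under RR for all $L>0$ and $0<\alpha\le\alpha_1$.*

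*(i) For each $D_0>0$, there are convex components satisfying Assumptions 2.1 and 2.2 with $\rho=0$, whose average has a minimizer. For every initial state and all admissible stepsizes, almost surely,*
$$f(W_t)\to\infty,\qquad \liminf_{t\to\infty}\|\nabla f(W_t)\|_*\ge c_1\alpha^\gamma\sqrt{D_0}.$$

*(ii) If $\alpha^\gamma\sqrt\rho\ge C_1$, there are components satisfying both assumptions with $D_0=0$, and an initial state with $M_{-1}=0$, with the following property. For all admissible stepsizes, with probability at least $1/2$, the loss tends to infinity and $\nabla f(W_t)$ equals a fixed nonzero matrix for all $t$.*

These problems depend on $\beta$ but not on the stepsizes. Combining the two theorems gives the following statement.

**Corollary 3.1.** *Fix $m,n$, $N\ge\kappa+2$, $L>0$, and admissible stepsizes with $\sum_t\eta_t^2<\infty$. Consider RR on all problems satisfying Assumptions 2.1 and 2.2, from all initial states.*

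*(i) For fixed $\rho\ge0$ and $D_0>0$, the supremum of $\limsup_T\mathcal S_T$ is $\Theta(\alpha^\gamma\sqrt{D_0})$ as $\alpha\to0$.*

*(ii) For $D_0=0$, let $\alpha^*(\rho)$ be the supremum of those $a\le1$ for which every $\alpha\in(0,a]$ guarantees $\nabla f(W_t)\to0$ almost surely. Then $\alpha^*(\rho)=\Theta(\rho^{-1/(2\gamma)})$ as $\rho\to\infty$.*

**Remark 3.2.** The improvement requires fresh permutations. For $N\ge3$, the supremum in (i) is $\Theta(\alpha\sqrt{D_0})$ under IG and SO. The upper bound is (2), and Appendix B.3 proves the lower bound.

### 3.3 The transition on the earlier counterexample

Let $H$ be the Huber function, with $H(0)=0$ and $H'(x)=\max\{-1,\min\{x,1\}\}$. The example of [1] uses $2\times2$ matrices and
$$f_i(W)=F_i(W_{11})+\frac12\sum_{(a,b)\ne(1,1)}W_{ab}^2,\qquad F_1(x)=NH(x+2),\quad F_i(x)=H(x-2)\ \ (i\ge2).\tag{5}$$
Failure there means that the gradient norm stays at least $1/N$.

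**Theorem 3.3.** *Run (1) on (5) from $W_0=M_{-1}=0$, with admissible stepsizes satisfying $\sum_t\eta_t^2<\infty$. Put $\theta=N(1-\beta)$, and let $N\to\infty$ with $\theta\to0$ and $N\theta^{3/2}\to\infty$. Almost surely, every limit point of $\|\nabla f(W_t)\|_*$ as $t\to\infty$ is $(1+o(1))R_N$, where*
$$R_N=\frac{\theta^{5/2}}{\sqrt{192\pi}}\quad\text{under RR},\qquad R_N=\frac{\theta^2}{24}\quad\text{under SO and IG}.$$
*The $o(1)$ term has a deterministic bound independent of the stepsizes.*

Solving $R_N=1/N$ gives the last two rows of Table 1. Both solutions lie in the range covered by the theorem.

## 4 Conclusion

For fixed matrix size and $N\ge\kappa+2$, the residual of [1] has the correct order in $1-\beta$ when one permutation is reused. Under RR it improves to $(1-\beta)^\gamma$ and no further. The exponent depends on the matrix size because anticommuting noise can hide a gradient from the polar map. Our results concern the limiting error of exact-polar Muon. We do not derive a new iteration complexity, and the sharp dependence of the worst-case constants on $N,m,n$ remains open.

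## A Proofs of the Convergence Result

### A.1 The noise in the buffer

Let $\mathcal H\subset\mathbb R^N$ be the space of vectors with zero sum, and let $g$ be a standard Gaussian vector in $\mathcal H$. Let $u_i$ be the projection of the $i$th coordinate vector onto $\mathcal H$, and put $u_A=\sum_{i\in A}u_i$. Extend the independent permutations to negative epochs and define
$$\xi_t=\sum_{s\le t}\beta^{t-s}u_{i_s}.$$
For matrices $E_1,\dots,E_N$ with zero sum, put $\mathcal Ex=\alpha\sum_ix_iE_i$. If the component gradients are the constants $G+E_i$, the stationary buffer is $G+\mathcal E\xi_t$.

Write $\xi$ for the value of $\xi_t$ at the $j$th step of an epoch, where $j$ is uniform on $[N]=\{1,\dots,N\}$. Let $A$ be the set of $j$ components visited so far in that epoch. Its probability is $p_A=1/(N\binom Nj)$. Let $\bar A$ be the complement of $A$, except that $\overline{[N]}=[N]$. Then
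$$p_{\bar A}=p_A,\qquad u_{\bar A}=-u_A.\tag{6}$$
By symmetry, the covariance of $\xi_t$ at the end of an epoch is $\nu^2I$ on $\mathcal H$ for some $\nu>0$. Conditionally on $A$, define $Y_A$ by
$$\xi=b_j(u_A+\nu Y_A),\qquad b_j=\frac1j\sum_{s=0}^{j-1}\beta^s\in[1/N,1].$$
Finally, let $\Pi_A$ project onto the vectors of $\mathcal H$ supported in $A$.

**Lemma A.1.** *As $\alpha\to0$, $\nu^2=\frac{N+1}{24}\alpha+\mathcal O(\alpha^2)$. There are polynomials $q_A$ of degree at most four, with bounded coefficients and $\mathbb Eq_A(g)=0$, such that every Lipschitz $h$ satisfies*
$$\big|\mathbb Eh(Y_A)-\mathbb E[h(g)(1+\alpha q_A(g))]\big|\le C\alpha^2\sup_y\frac{|h(y)|}{1+|y|}+C\alpha^3\operatorname{Lip}(h).\tag{7}$$
*Moreover, up to $o(1)$ in each coefficient,*
$$q_A(y)=\tfrac12(y^\top\Sigma_Ay-\operatorname{tr}\Sigma_A)+q_*(y),\qquad \Sigma_A=(j+1)\Big(\frac{2j}{N+1}\Pi_A-I\Big),\tag{8}$$
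*where $q_*$ is even and does not depend on $A$.*

*Proof.* For a uniform ordering $\pi$ of $A$, let $\zeta_A=\sum_{s=1}^jw_su_{\pi(s)}$, where
$$w_s=\beta^{j-s}-b_j=\alpha\Big(s-\frac{j+1}2\Big)+\mathcal O(\alpha^2).$$
The weights sum to zero. Hence $\zeta_A$ is centered and vanishes if $j=1$. For $j\ge2$, its covariance is
$$\frac{|w|^2}{j-1}\Pi_A=\Big(\frac{j(j+1)}{12}\alpha^2+\mathcal O(\alpha^3)\Big)\Pi_A.$$
With independent copies $\zeta_l$ of $\zeta_{[N]}$, we have
$$Y_A=\frac1{b_j\nu}\Big(\zeta_A+\sum_{l\ge0}\beta^{j+lN}\zeta_l\Big).\tag{9}$$
Summing the geometric series gives the formula for $\nu^2$. Since $\beta^{2j}/b_j^2=1-(j+1)\alpha+\mathcal O(\alpha^2)$, it also gives $\operatorname{Cov}Y_A=I+\alpha\Sigma_A+\mathcal O(\alpha^2)$.

The first summand in (9) is $\mathcal O(\sqrt\alpha)$, and the summand $X_l$ containing $\zeta_l$ is $\mathcal O(\sqrt\alpha\beta^{lN})$. Thus the cumulant of order $k$ is $\mathcal O(\alpha^{k/2-1})$. Reversing $\pi$ changes $\zeta_A$ to $-\zeta_A+\mathcal O(\alpha^2)$, so odd cumulants gain another factor $\alpha$. The third and fifth are therefore $\mathcal O(\alpha^{3/2})$ and $\mathcal O(\alpha^{5/2})$. The fourth is $\mathcal O(\alpha)$, and by (9) it depends on $A$ only through an $\mathcal O(\alpha^2)$ term.

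Let $z=v+i\omega$, where $v,\omega\in\mathcal H$ and $|v|\le1$. For $|z|\le\alpha^{-1/8}$, Taylor expansion of the logarithm through order five gives
$$\mathbb Ee^{z^\top Y_A}=e^{z^\top z/2}\Big(1+\alpha\tilde q_A(z)+\mathcal O\big(\alpha^2(1+|z|)^8\big)\Big).$$
Here $\alpha\tilde q_A$ is the sum of $\frac\alpha2z^\top\Sigma_Az$ and the third and fourth cumulant terms. Replace each monomial in $\tilde q_A$ by the corresponding Hermite polynomial to obtain $q_A$. Then $\mathbb E[e^{z^\top g}q_A(g)]=e^{z^\top z/2}\tilde q_A(z)$, and (8) holds.

For $|z|>\alpha^{-1/8}$, tilt the law of each summand by $e^{v^\top x}$. The product of the normalizing constants is bounded, and the tilted probabilities are comparable to the original ones. Put $\omega_l=\sqrt\alpha\beta^{lN}|\omega|$. We have $\operatorname{Cov}X_l\asymp\alpha\beta^{2lN}I$, so the tilted characteristic function of $X_l$ has modulus at most $e^{-c\omega_l^2}$ whenever $\omega_l$ is below a small constant. Over those $l$,
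$$\sum\omega_l^2\ge c\min\{|\omega|^2,1/\alpha\}.$$
Consequently $|\mathbb Ee^{z^\top Y_A}|\le C\exp(-c\alpha^{-1/4})$.

Now add to $Y_A$ an independent centered Gaussian with covariance $\alpha^6I$. This changes $\mathbb Eh$ by at most $C\alpha^3\operatorname{Lip}(h)$. It multiplies the transform by $e^{\alpha^6z^\top z/2}$, which is $1+\mathcal O(\alpha^2)$ in the first range and has $L^1(d\omega)$ norm polynomial in $1/\alpha$. The smoothed transform thus differs from $e^{z^\top z/2}(1+\alpha\tilde q_A(z))$ by $\mathcal O(\alpha^2)$ in $L^1(d\omega)$, uniformly in $v$. Fourier inversion with $v=y/|y|$ bounds the difference of the corresponding densities at $y$ by $C\alpha^2e^{-|y|}$. This proves (7). ∎

The next lemma removes the correction of order $\alpha$ by convexity.

**Lemma A.2.** *Let $X:\mathcal H\to\mathbb R^{m\times n}$ be affine and $s$-Lipschitz in the Frobenius norm. For small $\alpha$ and every $G$,*
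$$\mathbb E\big[\|G+X(Y_A)\|_*-\|X(Y_A)\|_*\big]\ge\mathbb E\big[\|G+2X(g)\|_*-\|2X(g)\|_*\big]-Cs\alpha^2.$$

*Proof.* Since $\mathbb Eq_A(g)=0$, Gaussian integration by parts provides a polynomial vector field $V$, of degree at most three and with bounded coefficients, such that $\mathbb E[h(g)q_A(g)]=\mathbb E\langle\nabla h(g),V(g)\rangle$ for Lipschitz $h$. Put $g_\pm=g\pm\alpha V(g)$. We claim that every convex Lipschitz $h$ satisfies
$$\mathbb E[h(g_+)+h(g_-)-2h(g)]\le C\alpha^2\operatorname{Lip}(h).\tag{10}$$
Choose an orthonormal basis $(e_k)$ of $\mathcal H$, and partition $\mathcal H$ into unit cubes. On one cube, let $\delta$ be the maximum of $\alpha\|V\|_1$. By convexity, the integrand in (10) at $y$ is at most
$$\sum_k[h(y+\delta e_k)+h(y-\delta e_k)-2h(y)].$$
The $k$th term is nonnegative, and its integral over a whole line parallel to $e_k$ is at most $2\delta^2\operatorname{Lip}(h)$. Summing over cubes with their maximal Gaussian densities proves (10).

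Convexity also places $h(g_+)-h(g)-\alpha\langle\nabla h(g),V(g)\rangle$ between zero and the integrand of (10). Applying (7) to $h-h(0)$, we get
$$|\mathbb Eh(Y_A)-\mathbb Eh(g_+)|\le C\alpha^2\operatorname{Lip}(h).$$
We may thus replace $Y_A$ by $g_+$ in both norms. The triangle inequality gives $\|G+X(g_+)\|_*\ge\|G+2X(g)\|_*-\|X(g_-)\|_*$. Applying (10) to $\|X(\cdot)\|_*$ finishes the proof. ∎

### A.2 Proof of Theorem 3.1

We need the following inequality, whose proof is in Appendix A.3.

**Lemma A.3.** *If $\mathcal Z:\mathcal H\to\mathbb R^{m\times n}$ is linear and $\|\mathcal Zx\|_F\le|x|$, then every $G$ satisfies*
$$\mathbb E\|G+\mathcal Zg\|_*-\mathbb E\|\mathcal Zg\|_*\ge c\min\{\|G\|_*^{\kappa+1},\|G\|_*\}.$$

**Lemma A.4.** *If $\sum_iE_i=0$ and $\frac1N\sum_i\|E_i\|_F^2\le\sigma^2$, then for every $G$ and $\alpha\in(0,1]$,*
$$\mathbb E\big[\|G+\mathcal E\xi/b_j\|_*-\|\mathcal E\xi/b_j\|_*\big]\ge c\alpha^{7/2-\gamma}\|G\|_*-C\alpha^{7/2}\sigma.$$

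*Proof.* The left side is always at least $\|G\|_*-C\sigma$, so we may assume that $\alpha$ is small and $\sigma>0$. Put $s=2\alpha\nu\sqrt N\sigma\asymp\alpha^{3/2}\sigma$, and apply Lemma A.2 to $X_A(y)=\mathcal E(u_A+\nu y)$.

By (6), $X_{\bar A}(g)$ has the law of $-X_A(g)$. The Gaussian terms for $A$ and $\bar A$ therefore have a nonnegative sum. For $A=[N]$, which has probability $1/N$, use Lemma A.3. With $\tau=\|G\|_*/s$, we obtain the lower bound
$$cs\min\{\tau^{\kappa+1},\tau\}-Cs\alpha^2.$$
Finally, $\min\{\tau^{\kappa+1},\tau\}\ge\tau_0^\kappa(\tau-\tau_0)$ for $\tau_0=\alpha^{2/(\kappa+1)}$, and $\tau_0^\kappa=\alpha^{7/2-\gamma}$. ∎

*Proof of Theorem 3.1.* The constant $K$ may change between occurrences. Fix an integer $\ell\ge1$ with $\beta^{\ell N}\le\alpha^{7/2}$, and write $\bar\eta_k=\eta_{kN}$. For a given $k$, put
$$G_k=\nabla f(W_{kN}),\qquad E_i=\nabla f_i(W_{kN})-G_k,\qquad \sigma=\sqrt\rho\,\|G_k\|_*+\sqrt{D_0}.$$
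Form $\xi_t$ from the actual permutations of epochs $k,k+1,\dots$ and from fresh permutations in all earlier epochs. It is then independent of $W_{kN}$.

Each step has length at most $\sqrt r\eta_t$, so $\|G_k\|_*\le K(1+\sum_{i<k}\bar\eta_i)$. Unroll the buffer and move all gradient evaluations to $W_{kN}$. For $t$ in epoch $k+\ell$, this gives
$$\|M_t-G_k-\mathcal E\xi_t\|_*\le C\beta^{\ell N}\sigma+Ke_k,\qquad e_k=(k+1)\beta^{kN}+\sum_{s=0}^{kN}\beta^{kN-s}\eta_s.$$
The first term accounts for the replaced permutations. The two parts of $e_k$ account for initialization and for the motion of the iterates.

For any $G,X$, the number $\langle G,\mathrm P(G+X)\rangle$ is a subgradient of $\lambda\mapsto\|\lambda G+X\|_*$ at $1$. It dominates the secant slope on $[0,b_j]$, which is $\|G+X/b_j\|_*-\|X/b_j\|_*$. Apply Lemma A.4 conditionally on $W_{kN}$, and choose $c_0$ small enough to absorb the term containing $\rho$. We obtain
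$$\mathbb E\sum_{t\text{ in epoch }k+\ell}\langle G_k,\mathrm P(M_t)\rangle\ge\alpha^{7/2-\gamma}\big(c\,\mathbb E\|G_k\|_*-C\alpha^\gamma\sqrt{D_0}\big)-Ke_k.\tag{11}$$
By smoothness, the change of $f$ during that epoch is at most
$$-\bar\eta_k\sum_{t\text{ in epoch }k+\ell}\langle G_k,\mathrm P(M_t)\rangle+K\bar\eta_k^2+K(\bar\eta_k-\bar\eta_{k+\ell+1})\|G_k\|_*.$$
Sum over all $k$ with $kN<T$. Monotonicity of the stepsizes, the bound on $\|G_k\|_*$, and an interchange of sums give
$$\sum_{kN<T}\big[\bar\eta_ke_k+(\bar\eta_k-\bar\eta_{k+\ell+1})\|G_k\|_*\big]\le K\Big(1+\sum_{t<T}\eta_t^2\Big).$$
Since $f(W_{\ell N})-f^*\le K$, inequality (11) yields
$$\sum_{kN<T}\bar\eta_k\mathbb E\|G_k\|_*\le C\alpha^\gamma\sqrt{D_0}\sum_{t<T}\eta_t+K\Big(1+\sum_{t<T}\eta_t^2\Big).$$
Within epoch $k$ we have $\eta_t\|\nabla f(W_t)\|_*\le\bar\eta_k\|G_k\|_*+K\bar\eta_k^2$. This proves (4).

For the last assertion we argue as in [1]. By (4), $\sum_t\eta_t\|\nabla f(W_t)\|_*<\infty$ almost surely, so the gradient norm has lower limit zero. That norm changes by at most $Lr\eta_t$ per step. Each passage from above $2\varepsilon$ to below $\varepsilon$ thus adds at least $\varepsilon^2/(Lr)$ to the series. There are only finitely many such passages, and the gradient tends to zero. ∎

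### A.3 Proof of Lemma A.3

We use two classical results.

- **Adams [16, Theorem 7.4].** If $\mathcal L$ is the tautological line bundle over $\mathbb{RP}^l$, then $[\mathcal L]-1$ has order $2^{\varphi(l)}$ in the real K-theory group $\widetilde{KO}(\mathbb{RP}^l)$.
- **Semialgebraic sets [20].** The number of connected components of a semialgebraic set is bounded in terms of the number of variables and the number and degrees of its defining polynomials. Every component is path-connected.

*Reduction.* The left side of Lemma A.3 is convex in $G$ and vanishes at zero. It suffices to treat shifts $\tau G$ with $\|G\|_2=1$ and $0<\tau\le1$. By symmetry of $g$, the left side is then $\frac12\mathbb E\Delta(\mathcal Zg)$, where
$$\Delta(Z)=\|Z+\tau G\|_*+\|Z-\tau G\|_*-2\|Z\|_*\ge0.$$
Add unused coordinates so that $g$ has dimension at least $\kappa+1$. Its direction is a uniform point on the unit sphere of a uniformly random $(\kappa+1)$-dimensional subspace. Condition on that subspace and on $|g|$, and retain only the event $|g|\le1/2$. Also replace each matrix $X$ by $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, of size $p=m+n$. This doubles nuclear norms.

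It remains to prove
$$\int_{S^\kappa}\Delta(Z(x))\,dx\ge c\tau^{\kappa+1}.\tag{12}$$
Here $Z$ is linear with real symmetric values and $\|Z(x)\|_F\le|x|$. The symmetric matrix $G$ has spectral norm one, largest eigenvalue one, and at most $r$ positive eigenvalues.

Suppose that (12) fails. Then there is a sequence of triples $(Z,G,\tau)$ for which the integral is at most $\epsilon\tau^{\kappa+1}$, with $\epsilon\to0$. All limits below refer to this sequence. Call $(x,y,\mu,v)$ a *solution* if $x\in S^\kappa$, $y>0$, $\mu\in[\frac12,2]$, $v\in\mathbb C^p$ is a unit vector, and
$$Z(x)v=iy(G-\mu I)v.\tag{13}$$
Multiplying by $v^*$ and taking imaginary parts gives $v^*Gv=\mu$. Put $a=v^*|Z(x)|v$, where $|Z|=(Z^2)^{1/2}$.

*Step 1: every solution contributes to the integral.* Let $Z'=Z(x')$ and $a'=v^*|Z'|v$. The absolute value is $1$-Lipschitz on symmetric matrices in the Frobenius norm, so $|a'-a|\le|x'-x|$. Let $S$ be a symmetric involution commuting with $Z'$ such that $SZ'=|Z'|$, and put $\Pi=vv^*$. For any Hermitian contractions $T_\pm$,
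$$\Delta(Z')\ge\operatorname{tr}T_+(Z'+\tau G)+\operatorname{tr}T_-(Z'-\tau G)-2\operatorname{tr}SZ'.$$

First take $T_\pm=(I-\Pi)S(I-\Pi)\pm\Pi$. Since $|(v^*Sv)(v^*Z'v)|\le a'$, we obtain $\Delta(Z')\ge2\tau\mu-6a'$. If $a\le\tau/10$, then $\Delta\ge\tau/3$ on a cap of radius $\tau/100$, which is impossible for small $\epsilon$. As $a\le|Z(x)v|\le3y$, every solution therefore satisfies
$$a>\tau/10,\qquad y>\tau/30.\tag{14}$$

Next take
$$T_\pm=e^{\pm is\Pi}Se^{\mp is\Pi}=S-(1-\cos s)(\Pi S+S\Pi-2\Pi S\Pi)\pm i\sin s\,(\Pi S-S\Pi).$$
Using (13), we obtain
$$\Delta(Z')\ge-4s^2a'-4\tau\sin s\operatorname{Im}(v^*SGv)=-4s^2a'+\frac{4\tau\sin s}{y}\operatorname{Re}(v^*SZ(x)v).$$
If $|x'-x|\le a/10$, then $a'\le1.1a$ and $\operatorname{Re}(v^*SZ(x)v)\ge0.8a$. Choosing $s=\tau/(30y)<1$ gives
$$\Delta(Z(x'))\ge\frac{\tau^2}{20\Lambda}\quad\text{for }|x'-x|\le a/10,\qquad\text{where }\Lambda=\frac{y^2}{a}.\tag{15}$$
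Integrating over this cap and using (14) yields
$$a\le C\epsilon\Lambda.\tag{16}$$
Now consider a path of solutions with $\Lambda\le\Lambda_0$, whose $x$-projection has diameter $d$. The projection contains the centers of at least $cd/\tau$ disjoint caps of radius $\tau/100$. Integrating (15) over them gives
$$d\le C\epsilon\Lambda_0.\tag{17}$$

*Step 2: every $\mu\in[\frac12,1)$ outside the spectrum of $G$ occurs in a solution.* Suppose that such a $\mu$ does not occur. Move $J=y(G-\mu'I)$ along the following path. First keep $y=\tau/30$ and decrease $\mu'$ from $2$ to $\mu$. Then increase $y$ until all singular values of $J$ exceed one. By (14) and our supposition, $J\pm iZ(x)$ is invertible along this path for all $x\in S^\kappa$. Initially $J$ is negative definite. At the end it has $n'$ positive eigenvalues, with $1\le n'\le r$.

By (3), there is a Clifford system $\Gamma_0,\dots,\Gamma_8$ of size $16$. For $(x,w)\in S^{\kappa+7}\subset\mathbb R^{\kappa+1}\times\mathbb R^7$, define the real symmetric matrix
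$$\mathcal M=J\otimes\Gamma_0+Z(x)\otimes\Gamma_1+\sum_{l=1}^7w_l\,I\otimes\Gamma_{l+1}.$$
Its square is $(J\otimes\Gamma_0+Z(x)\otimes\Gamma_1)^2+|w|^2I$, so it is invertible if $w\ne0$. If $w=0$, then $(I\otimes\Gamma_0)\mathcal M$ is similar over $\mathbb C$ to a direct sum of copies of $J\pm iZ(x)$. Hence $\mathcal M$ is always invertible.

Changing $(x,w)$ to $(-x,-w)$ conjugates $\mathcal M$ by $I\otimes\Gamma_0$. The positive eigenspaces of $\mathcal M$, identified by this involution, form a vector bundle over $\mathbb{RP}^{\kappa+7}$. Its isomorphism class is constant along the path.

At either endpoint, $J\pm iZ(x)$ is invertible for all $|x|\le1$. Scaling $(x,w)$ to zero therefore deforms $\mathcal M$ to $J\otimes\Gamma_0$, preserving invertibility and the symmetry. If $J$ has $n_+$ positive eigenvalues, the resulting bundle is the sum of $8n_+$ trivial lines and $8(p-n_+)$ copies of $\mathcal L$.

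Comparing the endpoints gives $8n'([\mathcal L]-1)=0$. Since $\varphi(\kappa+7)=\varphi(\kappa-1)+4$, Adams's theorem implies
$$2^{\varphi(\kappa-1)+1}\le n'\le r.$$
By (3), this contradicts the maximality of $\kappa$.

*Step 3: the solutions cannot cover so many values of $\mu$.* The solutions form a semialgebraic set with a bounded number of components. By Step 2, there are paths of solutions whose $\mu$-ranges have length bounded away from zero.

Consider any choice of such paths along any subsequence. On each path, let $\Lambda_0$ be the maximum of $\Lambda$, and let $Z_0$ be the value of $Z(x)$ at a maximizer. Write $s_1(Z)\le\dots\le s_p(Z)$ for the moduli of the eigenvalues of $Z$. Pass to a subsequence on which every $s_l(Z_0)/\Lambda_0$ converges in $[0,\infty]$, and let $q$ be the number of zero limits. Among all these choices, take one with the smallest $q$.

By (17), every matrix $Z=Z(x)$ on the path equals $Z_0+o(\Lambda_0)$. Let $Q$ be its spectral projector for the $q$ eigenvalues of smallest modulus, and define $Q_0$ likewise for $Z_0$. The remaining eigenvalues have modulus at least a fixed multiple of $\Lambda_0$, so $Q=Q_0+o(1)$ uniformly on the path. Either $q=p$ and $Q=I$, or (16) gives
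$$|(I-Q)v|^2\le a/s_{q+1}(Z)=o(1).$$
In particular, $q\ge1$.

The matrix $Q_0GQ_0$ has at most $p$ eigenvalues. We can therefore choose a subpath whose $\mu$-range has length bounded away from zero and stays a fixed positive distance from all of them. Consider a solution maximizing $\Lambda$ on the subpath, with value $\Lambda_1$. After passing to a further subsequence, minimality of $q$ implies $s_q(Z)=o(\Lambda_1)$ there. By (13),
$$|Q(G-\mu I)v|^2=\frac{|QZv|^2}{y^2}\le\frac{s_q(Z)\,a}{y^2}=\frac{s_q(Z)}{\Lambda_1}=o(1).$$
Thus $Q_0GQ_0v=\mu v+o(1)$, and $\mu$ approaches the spectrum of $Q_0GQ_0$. This contradicts the choice of the subpath and proves (12). ∎

## B Proofs of the Failure Results

### B.1 Gradients on which Muon moves uphill

**Lemma B.1.** *Let $N\ge\kappa+2$. For all small $\alpha$, there are $G,E_1,\dots,E_N$ with $\sum_iE_i=0$, $\|E_i\|_F\le C$, and $\|G\|_F\ge c\alpha^\gamma$, such that*
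$$\mathbb E\big[\|2G+\mathcal E\xi\|_*-\|G+\mathcal E\xi\|_*\big]<0.\tag{18}$$

*Proof.* Take a Clifford system $\Gamma_1,\dots,\Gamma_\kappa$ of size $p\le r$, and put $\Gamma(z)=\sum_az_a\Gamma_a$. We pad all $p\times p$ matrices with zeros to size $m\times n$. For $\kappa\ge2$, the eigenvalues of $\Gamma(z)$ are $\pm|z|$, with equal multiplicities. Hence
$$\|\tau I_p+\Gamma(z)\|_*=p\max\{\tau,|z|\}\qquad(\tau\ge0).\tag{19}$$
For $\kappa=1$ we use (19) only with $\tau=0$.

Let $A_1=\{1\}$ and $A_2=\{2,\dots,N\}$. The orthogonal complement of $u_1$ in $\mathcal H$ is the range of $\Pi_{A_2}$, of dimension $N-2\ge\kappa$. Choose $B:\mathcal H\to\mathbb R^\kappa$ with generic orthonormal rows in that subspace. Then $Bu_1=0$, while $Bu_A\ne0$ for every nonempty $A\notin\{A_1,A_2,[N]\}$.

Fix a unit vector $w\in\mathbb R^\kappa$ and a constant $\epsilon\in(0,1)$, to be chosen. Define
$$B_\nu x=Bx+\nu\frac{\langle u_1,x\rangle}{|u_1|^2}w,\qquad E_i=\Gamma(B_\nu u_i),\qquad G=\alpha\nu\big(\tau I_p+\Gamma(z_0)\big),$$
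where $z_0=-\epsilon\alpha w$. Take $\tau=\epsilon\alpha^{2/(\kappa+1)}$ if $\kappa\ge2$, and $\tau=0$ otherwise. The required size bounds hold because $\nu\asymp\sqrt\alpha$.

The integrand in (18) is the secant slope of $\lambda\mapsto\|\lambda G+\mathcal E\xi/b_j\|_*$ on $[1/b_j,2/b_j]$. For small $\alpha$, it is at most the slope on $[2,3]$. By (19), it is therefore at most $p\alpha\nu(h_1+h_2)(B_\nu(u_A/\nu+Y_A))$, where
$$h_1(z)=|z+3z_0|-|z+2z_0|,\qquad h_2(z)=(3\tau-|z+3z_0|)^+.$$
Both functions are $2$-Lipschitz and uniformly $o(1)$. Put $V_A=B_\nu(u_A/\nu+g)$. By (7), the left side of (18), divided by $p\alpha\nu$, is at most
$$\sum_Ap_A\,\mathbb E\big[(h_1+h_2)(V_A)(1+\alpha q_A(g))\big]+o(\alpha^2).\tag{20}$$
We estimate three contributions.

(a) *The term $h_2$.* The covariance of $V_A$ is $I+o(1)$. Its density is bounded, even after weighting by $1+|q_A(g)|$. Thus $h_2$ contributes at most $C\tau^{\kappa+1}\le C\epsilon^2\alpha^2$.

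(b) *The Gaussian part of $h_1$.* The function $z\mapsto\sum_Ap_A\mathbb E|z+V_A|$ has a bounded Hessian, and it is even by (6). Hence $\sum_Ap_A\mathbb Eh_1(V_A)\le C|z_0|^2=C\epsilon^2\alpha^2$.

(c) *The correction to $h_1$.* As $\alpha\to0$, the bounded variable $h_1(V_A)/(\epsilon\alpha)$ converges almost surely to $-\langle w,\lim V_A/|V_A|\rangle$. If $Bu_A\ne0$, this limit is constant and contributes nothing, since $\mathbb Eq_A(g)=0$. If $A=[N]$, it is odd in $g$ and contributes nothing by (8).

For the remaining sets, $V_{A_1}\to w+Bg$ and $V_{A_2}\to-w+Bg$, and each has probability $N^{-2}$. Substitute $-g$ for $g$ in the second term. The contributions of $q_*$ cancel, and (8) gives
$$B(\Sigma_{A_2}-\Sigma_{A_1})B^\top=d_NI,\qquad d_N=2+\frac{N(N-3)}{N+1}>0.$$
Conditioning on the standard Gaussian $z=Bg$, we find
$$\frac1{\epsilon\alpha}\sum_Ap_A\mathbb E[h_1(V_A)q_A(g)]\ \longrightarrow\ \frac{d_N}{2N^2}\,\mathbb E\Big[\frac{\langle w,w+z\rangle}{|w+z|}(|z|^2-\kappa)\Big].$$
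Let $\psi(\lambda)=\mathbb E|\lambda w+z|$. Differentiating the density of $sz$ with respect to $s$ shows that the last expectation equals $\frac d{ds}\psi'(1/s)\big|_{s=1}=-\psi''(1)$. This is negative, because $\psi$ is a Gaussian convolution of a nonaffine convex function.

Thus (20) is at most $\alpha^2(-c\epsilon+C\epsilon^2+o(1))$. Choose $\epsilon$ small, and then $\alpha$ small. ∎

### B.2 Proof of Theorem 3.2

**Part (i).** Rescale the matrices of Lemma B.1 by a common factor so that $\frac1N\sum_i\|E_i\|_F^2=D_0$. Then $\|G\|_*\ge c\alpha^\gamma\sqrt{D_0}$. With the Huber function $H$ and $a=L/\|G\|_F^2$, set
$$f_i(W)=a^{-1}H(a\langle G,W\rangle)+\langle E_i,W\rangle.$$
These convex components satisfy both assumptions with $\rho=0$, and $f$ is minimized at zero. Since $H'\le1$,
$$M_t=\lambda_tG+\mathcal E\xi_t+\Theta_t,\qquad\lambda_t\le1,\qquad\|\Theta_t\|_*\le K_0\beta^t,$$
where $K_0$ depends only on the $E_i$ and $M_{-1}$. Convexity of $\lambda\mapsto\|\lambda G+\mathcal E\xi_t+\Theta_t\|_*$ gives
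$$\langle G,\mathrm P(M_t)\rangle\le d_t+2K_0\beta^t,\qquad d_t=\|2G+\mathcal E\xi_t\|_*-\|G+\mathcal E\xi_t\|_*.$$
By (18) and the ergodic theorem for the independent permutations, $T^{-1}\sum_{t<T}d_t\to-2\delta$ almost surely, for some $\delta>0$. Hence
$$S=\sup_{T\ge0}\sum_{t<T}(d_t+2K_0\beta^t+\delta)$$
is almost surely finite. Summation by parts, using that $\eta_t$ is nonincreasing and at most one, yields
$$\langle G,W_T\rangle\ge\langle G,W_0\rangle-S+\delta\sum_{t<T}\eta_t.\tag{21}$$
Therefore $f(W_t)\to\infty$, and $\nabla f(W_t)=G$ for all large $t$.

**Part (ii).** Use the matrices of Lemma B.1. Choose orthonormal coordinates $(x,z_1,\dots,z_{mn-1})$ on $\mathbb R^{m\times n}$ with $x=\langle G,W\rangle/\|G\|_F$. Let $h$ be smooth and constant near $-\infty$, with $|h'|\le1$ and $h(x)=x$ for $x\ge-1$. Let $\chi$ be smooth with values in $[0,1]$ and $|\chi'|\le2$, equal to one for $x\le-1$ and to zero for $x\ge0$. With $a=1/(4mn)$, define
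$$\Phi=h(x)+a\chi(x)\sum_l\sin\frac{z_l}a,\qquad\Psi=\Big(h(x),\ \Big(z_l+\frac a2\chi(x)\sin\frac{2z_l}a\Big)_l\Big),$$
and $f_i=\|G\|_F\,\Phi+\langle E_i,\Psi\rangle$. The average $f=\|G\|_F\Phi$ is bounded below, and all second derivatives are bounded.

For $x\ge-1$, we have $\partial_x\Phi\ge1/2$ and $\|D\Psi\|_2\le3$. For $x\le-1$,
$$\nabla\Phi=\big(h',(\cos(z_l/a))_l\big),\qquad D\Psi=\operatorname{diag}\big(h',(2\cos^2(z_l/a))_l\big).$$
Thus $\|D\Psi\|_2\le6|\nabla\Phi|$ everywhere, and
$$\|\nabla f_i-\nabla f\|_F\le6\frac{\|E_i\|_F}{\|G\|_F}\|\nabla f\|_F\le C\alpha^{-\gamma}\|\nabla f\|_F.$$
Assumption 2.2 holds with $D_0=0$ if $C_1$ is large enough.

On the half-space $x\ge0$, we have $\nabla f_i=G+E_i$. Inequality (21) therefore holds as long as all earlier iterates lie there. The variable $S$ depends on neither $W_0$ nor the stepsizes. Choose $W_0$ so that $\mathbb P(S\le\langle G,W_0\rangle)\ge1/2$. On that event, induction shows that the iterates never leave the half-space. Their gradient is always $G$, and the loss diverges. Finally, multiplying all components by a small positive constant gives the prescribed $L$. This changes neither $\rho$ nor the iterates, since $M_{-1}=0$. ∎

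### B.3 Proof of Remark 3.2

Work in one matrix entry with the order $1,\dots,N$, and take $(E_1,\dots,E_N)=(1,-1,0,\dots,0)$. As $\alpha\to0$, the periodic sequence $\sum_{s\le t}\beta^{t-s}E_{i_s}$ tends to $1-1/N$ at the first step of an epoch and to $-1/N$ at every other step. Put $G=\alpha/(4N)$. For small $\alpha$, the quantity $d_t$ equals $G$ once per epoch and $-G$ at the other $N-1\ge2$ steps. The proof of Theorem 3.2(i) then gives a floor of at least $c\alpha\sqrt{D_0}$ under IG. SO selects this order with probability $1/N!$, which gives the same order in expectation. ∎

## C Proof of Theorem 3.3

On (5), only the entry $x_t=(W_t)_{11}$ moves. It satisfies $x_{t+1}=x_t-\eta_t\operatorname{sign}(m_t)$, where $m_t=(M_t)_{11}$. With $F=\frac1N\sum_iF_i$, we have $\|\nabla f(W_t)\|_*=|F'(x_t)|$. Extend the sampling scheme to negative times, and define
$$\omega_t=\alpha\sum_{s\le t}\beta^{t-s}\mathbf 1\{i_s=1\}\in[0,1].$$
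Let $\omega$ be its value at a uniform step of an epoch. We first show that, for each fixed $\delta\in(0,1/3)$ and all large $N$,
$$\mathbb P\big(N\omega>1-(1+\delta)R_N\big)>\tfrac12,\qquad\mathbb P\big(N\omega<1-(1-\delta)R_N\big)>\tfrac12.\tag{22}$$
We may redefine $\theta=-N\log\beta$, which changes it by a factor $1+\mathcal O(\alpha)$.

*Step 1: a fixed order.* Here $N\omega=N\alpha\beta^j/(1-\beta^N)$, with $j$ uniform on $\{0,\dots,N-1\}$. For $j=N/2+\mathcal O(1)$, this equals
$$\frac{\theta/2}{\sinh(\theta/2)}+\mathcal O(\alpha)=1-\frac{\theta^2}{24}+o(\theta^2),$$
because $N\theta\to\infty$. Monotonicity in $j$ proves (22).

*Step 2: RR.* Let $u$ and $(U_k)$ be independent and uniform on $[0,1]$. Place component $1$ at position $\lceil NU_k\rceil$ of epoch $k$, and observe step $\lceil Nu\rceil$ of epoch $0$. Define
$$\Xi(u)=\sum_{k:\,k+U_k\le u}e^{-\theta(u-k-U_k)},\qquad V(u)=\theta^{-1}\log(\theta\,\Xi(u)).$$
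Outside the event $\lceil Nu\rceil=\lceil NU_0\rceil$, which has probability $1/N$,
$$\theta^{-1}\log(N\omega)=V(u)+\mathcal O(1/N).\tag{23}$$
The function $V$ decreases at unit speed, apart from a jump at $U=U_0$. The values $V_0=V(0)$ and $V_1=V(1)$ have the same law, and $V_0$ is independent of $U$. The set $\{u:V(u)>-b\}$ has length
$$\min\{U,(V_0+b)^+\}+(1-U)-\min\{1-U,(V_1+b)^-\}.$$
Taking expectations gives
$$\mathbb P(V(u)>-b)-\tfrac12=b+\mathbb EV_0-\mathbb E(V_0+b-U)^++\mathbb E(-V_1-b-1+U)^+.\tag{24}$$

Let $X=\Xi(0)-1/\theta$. This variable is centered, and $|X|\le\frac12+o(1)$. Expanding its independent centered summands shows that $X$ differs by $\mathcal O(\theta^{3/2})$ in $L^2$ from the symmetric variable
$$X'=\theta\sum_{l\ge0}e^{-\theta l}\big(U_{-l-1}-\tfrac12\big).$$
We have $\operatorname{Var}X'\sim\theta/24$. The central limit theorem and uniform integrability give $\mathbb E(X')^-\sim\sqrt{\theta/(48\pi)}$.

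Since $V_0=X+\mathcal O(\theta X^2)$, we get $\mathbb EV_0=\mathcal O(\theta^2)$ and $\|V_0-X'\|_{L^2}=\mathcal O(\theta^{3/2})$. The identity $\Xi(1)=e^{-\theta}\Xi(0)+e^{-\theta(1-U)}$ gives
$$V_1=V_0+\frac\theta2-\theta(1-U)+\mathcal O(\theta|X|+\theta^2).$$
Now take $b=\mathcal O(\theta^{3/2})$ and integrate over $U$, using $\mathbb E(y-U)^+=(y^+)^2/2$ for $y\le1$. By Cauchy–Schwarz,
$$\mathbb E(V_0+b-U)^+=\tfrac12\mathbb E[((X')^+)^2]+\mathcal O(\theta^2),$$
$$\mathbb E(-V_1-b-1+U)^+=\tfrac12\mathbb E[((X'+\theta/2)^-)^2]+\mathcal O(\theta^2).$$
By symmetry of $X'$, the second expression minus the first is $-\frac\theta2\mathbb E(X')^-+\mathcal O(\theta^2)$. Hence (24) becomes
$$\mathbb P(V(u)>-b)-\frac12=b-\frac{\theta^{3/2}}{\sqrt{192\pi}}+o(\theta^{3/2}).$$
Take $b=(1\pm\delta/2)R_N/\theta$. Since $1/N=o(\theta^{3/2})$, relation (23) proves (22).

*Step 3: the iterates.* Define
$$\mu(x,\omega)=\omega F_1'(x)+(1-\omega)F_2'(x)=F'(x)+(N\omega-1)\big(F'(x)-F_2'(x)\big).$$
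This function is nondecreasing in $x$. For fixed $N$, we have $m_t-\mu(x_t,\omega_t)\to0$ as $t\to\infty$, because $\eta_t\to0$ and the derivatives are bounded and Lipschitz.

Choose $\bar x$ with $F'(\bar x)=(1+3\delta)R_N$. By (5), $F'(\bar x)-F_2'(\bar x)\to1$ as $N\to\infty$. For large $N$, the conditions $x\ge\bar x$ and $N\omega>1-(1+2\delta)R_N$ therefore imply $\mu(x,\omega)\ge\delta R_N/2$.

Fix such an $N$. Truncate the sum defining $\omega_t$ to a fixed number of recent terms, obtaining $\tilde\omega_t$ with $0\le N(\omega_t-\tilde\omega_t)\le\delta R_N$. Put $s_t=1$ if $N\tilde\omega_t>1-(1+2\delta)R_N$, and $s_t=-1$ otherwise. By (22), the average $\bar s$ of $\mathbb Es_t$ over an epoch is positive. For all large $t$,
$$x_t\ge\bar x\quad\Longrightarrow\quad x_{t+1}\le x_t-\eta_ts_t.$$

The series $\sum_t\eta_t(s_t-\bar s)$ converges almost surely. Indeed, after conditioning on the permutation in the case of SO, the variables $s_t-\mathbb Es_t$ split into finitely many sequences, each independent, centered, and bounded. Their weighted sums converge because $\sum_t\eta_t^2<\infty$. The periodic part $\mathbb Es_t-\bar s$ is handled by Dirichlet's test.

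Since $\sum_t\eta_t=\infty$, every excursion above $\bar x$ ends, and the heights of these excursions tend to zero. Thus $\limsup_tF'(x_t)\le(1+3\delta)R_N$. The symmetric argument, using the second inequality in (22), gives $\liminf_tF'(x_t)\ge(1-3\delta)R_N$. As $\delta$ was arbitrary, the theorem follows. ∎
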